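\documentclass[10pt,a4paper]{article}
\usepackage[margin=25truemm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bs}{\boldsymbol{\beta}^{*}}
\newcommand{\bt}{\tilde{\boldsymbol{\beta}}}
\newcommand{\bh}{\hat{\boldsymbol{\beta}}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
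\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pT}{\phi_{\mathrm{TENet}}}
\newcommand{\UT}{U_{\mathrm{TENet}}}
\DeclareMathOperator{\dist}{dist}

\title{Matching Estimation Error Bounds and Minimax Optimality\\ of Transfer Elastic Net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Transfer Elastic Net fits a linear regression model by shrinking the coefficients toward both zero and a source estimate.
We prove non-asymptotic upper and lower bounds on its $\ell_2$ estimation error that share one explicit numerator and differ only by a restricted condition number.
The bounds apply to a fixed design and to each individual target, source estimate, and choice of tuning parameters, and they do not require a sparse target.
We also sharpen the known upper bound under its own eigenvalue condition.
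Finally, we show that the estimator attains the asymptotic minimax error, including the constant, over a class of sparse changes from the source.
\end{abstract}

\section{Introduction}

Penalized least squares is a standard way to fit a linear model with many predictors.
The Lasso selects variables through an $\ell_1$ penalty \citep{tib96}, and the Elastic Net adds a squared $\ell_2$ penalty that stabilizes the fit under correlation \citep{zh05}.
When an estimate from a related source problem is available, one can also penalize the departure from it.
This leads to the Transfer Lasso \citep{tf20} and the Transfer Elastic Net \citep{tn24}.

Consider the model $\by=\X\bs+\be$ with $\X\in\R^{n\times p}$, and let $\bt\in\R^p$ be the source estimate.
Unless stated otherwise, $\X$ and $\bt$ are deterministic.
For $\lambda>0$ and $\alpha,\rho\in[0,1]$, put $\tau=\lambda\rho$ and $\mu=2\lambda(1-\rho)$.
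The Transfer Elastic Net $\bh$ is a minimizer of
\begin{align*}
\mathcal{L}(\bb)=\frac{1}{2n}\|\by-\X\bb\|_2^2
+\tau\left\{\alpha\|\bb\|_1+(1-\alpha)\|\bb-\bt\|_1\right\}
+\frac{\mu}{2}\left\{\alpha\|\bb\|_2^2+(1-\alpha)\|\bb-\bt\|_2^2\right\}.
\end{align*}
It is the Transfer Lasso for $\rho=1$ and the Elastic Net for $\alpha=1$.
Let $S$ be the support of $\bs$, and write
\begin{align*}
s=|S|,\quad \tilde s=\|\bt\|_0,\quad \bD=\bt-\bs,\quad \bD_\alpha=(1-\alpha)\bt-\bs,\quad \G=\X^\top\X/n,\quad \bz=\X^\top\be/n.
\end{align*}
We call the predictors standardized if $G_{jj}=1$ for all $j$.

Extending a result of \citet{tf20}, \citet[Theorem 1]{tomo24} gave the error bound
\begin{align}
\label{eq:old}
\UT&=\frac{(\alpha\rho+c)\lambda\sqrt s+\mu\|\bD_\alpha\|_2+\sqrt D}{\pT+\mu},\\
D&=\left\{(\alpha\rho+c)\lambda\sqrt s+\alpha\mu\|\bD_\alpha\|_2\right\}^2+2(1-\alpha)\tau\|\bD\|_1(\pT+\mu),\nonumber
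\end{align}
with probability at least $1-2p\exp(-nc^2\lambda^2/2\sigma^2)$, for standardized predictors and sub-Gaussian errors.
Here $\pT$ is the infimum of $\bv^\top\G\bv/\|\bv\|_2^2$ over the nonzero vectors satisfying
\begin{align}
\label{eq:cone}
&(\alpha\rho-c)\|\bv_{S^c}\|_1+(1-\alpha)\rho\|\bv-\bD\|_1\nonumber\\
&\qquad\le(\alpha\rho+c)\|\bv_S\|_1+(1-\alpha)\rho\|\bD\|_1+2(1-\rho)\|\bD_\alpha\|_2\|\bv\|_2 .
\end{align}
Whenever the stated probability is positive, the numerator of \eqref{eq:old} is at least $\sigma\sqrt{s\log(2p)/n}$, however accurate the source is.
When $(1-\alpha)\rho>0$, it also grows without limit with $\|\bD\|_1$.
An upper bound alone cannot tell whether the estimator really behaves in this way.

In this study, we determine the error itself.
Theorem~\ref{thm:main} shows that, up to small remainders,
\begin{align*}
\frac{N}{L+\mu}\ \le\ \|\bh-\bs\|_2\ \le\ \frac{N}{\phi+\mu},
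\end{align*}
in mean square on a high-probability event for sub-Gaussian errors, and with high probability for Gaussian errors.
Here $\phi$ and $L$ are lower and upper restricted eigenvalues, and $N^2$ is a sum of $p$ one-dimensional risks whose order we give in closed form.
For standard values of $\tau$, the dependence on $s$ disappears when $\alpha$ is small, and the dependence on $\|\bD\|_1$ disappears when $\alpha$ is large.
Theorem~\ref{thm:gre} improves \eqref{eq:old} using only $\pT$.
Theorem~\ref{thm:minimax} gives a value of $\alpha$ with which the estimator attains an exact minimax constant.

Several earlier results are close to ours.
\citet{jm18} and \citet{bk19} approximate a penalized estimator by a proximal map evaluated at the truth plus noise, and we borrow this idea.
Their risk identities concern the Lasso or Group Lasso with sparse targets and isotropic Gaussian designs.
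\citet{ls26} prove matching bounds for the Lasso with a random design over a wide range of $\lambda$.
For fixed designs, \citet{b17,b18} gives lower bounds on the prediction error, which are sharp for the Lasso with strong sparse signals.
For $\ell_1$ transfer methods, \citet{tf23} derive limit laws with $p$ fixed, and \citet{oo24} give a replica analysis.
To our knowledge, matching non-asymptotic bounds for each target and each fixed design have not been available for the Transfer Elastic Net or the Transfer Lasso.
Our proof adapts the support-counting arguments of \citet{zhh08} and \citet{xz13}, and it uses weighted sparsity in the sense of \citet{rw16}.
The new step is to measure sparsity relative to a noiseless, possibly dense, error vector, with weights determined by the penalty.

\section{Estimation Error Bound}

Changing the signs of some predictors and of their coefficients, we may assume that $\tilde\beta_j\ge0$ for all $j$.
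Fix $\nu>0$ and $0\le\phi\le L$ with $L\ge1$ and $\phi+\mu>0$, and put
\begin{align*}
\kappa=\frac{\phi+L}{2}+\mu,\qquad \chi=\frac{L+\mu}{\phi+\mu},\qquad \xi_j=\kappa\beta_j^*+\mu\Delta_{\alpha,j}.
\end{align*}
Consider the open intervals
\begin{align*}
I_{j1}=(-\infty,-\tau),\qquad
I_{j2}=\bigl((2\alpha-1)\tau,\ (2\alpha-1)\tau+\kappa\tilde\beta_j\bigr),\qquad
I_{j3}=(\tau+\kappa\tilde\beta_j,\infty),
\end{align*}
of which the second is empty when $\tilde\beta_j=0$.
Let $T_j$ be the continuous function with $T_j(-\tau)=0$ that has slope one on these intervals and slope zero elsewhere.
It is a rescaling of the thresholding function of \citet{tf20}.
We define
\begin{align*}
f_j(u)=T_j(\xi_j+u)-\kappa\beta_j^*,\qquad
\ff(\bz)=\bigl(f_j(z_j)\bigr)_{j=1}^p,\qquad
N^2=\sum_{j=1}^p\E\bigl[f_j(z_j)^2\bigr].
\end{align*}
The number $N$ involves only the marginal laws of the $z_j$.

The margin $m_j=\dist(\xi_j,I_{j1}\cup I_{j2}\cup I_{j3})\le\tau$ is the amount of noise that coordinate $j$ absorbs without moving.
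We give this coordinate the weight $w_j=\max\{1,m_j^2/\nu^2\}$.
For an index set $J$, let
\begin{align*}
w(J)=\sum_{j\in J}w_j,\qquad V_J=\operatorname{span}\bigl(\{\ff(\zero)\}\cup\{\ee_j:j\in J\}\bigr),
\end{align*}
where the $\ee_j$ are the standard basis vectors.

\begin{assumption}[Sub-Gaussian errors]
\label{ast:noise}
The errors are independent, and $\E[\exp(t\varepsilon_i)]\le\exp(\sigma^2t^2/2)$ for all $t\in\R$ and all $i$, where $\sigma>0$.
\end{assumption}

\begin{assumption}[Restricted eigenvalues of order $K$]
\label{ast:design}
We have $\sigma^2\max\{1,G_{jj}\}\le n\nu^2$ for all $j$, and
\begin{align*}
\phi\|\bv\|_2^2\le\bv^\top\G\bv\le L\|\bv\|_2^2\qquad\text{whenever $\bv\in V_J$ and $w(J)\le5K$.}
\end{align*}
\end{assumption}

For standardized predictors one takes $\nu=\sigma/\sqrt n$.
The value $\phi=0$ is allowed when $\rho<1$.
By Gaussian errors we mean $\be\sim\mathcal N(\zero,\sigma^2\I)$.
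Our main result is the following.

\begin{theorem}
\label{thm:main}
Let $\eta\in(0,1)$, $x\ge\log(2np)$, and $d=\sum_{j}\exp\{-(1-\eta)^2m_j^2/2\nu^2\}$.
Let Assumptions~\ref{ast:noise} and \ref{ast:design} hold with
\begin{align}
\label{eq:K}
K\ge\max_jw_j+\frac{5000\chi^2}{\eta^2}\left(\frac{\|\ff(\zero)\|_2^2}{\nu^2}+d+Lx^2\right),
\end{align}
where $x^2$ may be replaced by $x$ for Gaussian errors.
Then there is an event $\mathcal G$ with $P(\mathcal G)\ge1-e^{-4x}$ such that the following statements hold.
\begin{itemize}
\item[i.] On $\mathcal G$, the minimizer $\bh$ is unique and
\begin{align*}
\frac{\|\ff(\bz)\|_2}{L+\mu}\le\|\bh-\bs\|_2\le\frac{\|\ff(\bz)\|_2}{\phi+\mu}.
\end{align*}
\item[ii.] We have
\begin{align*}
\frac{N-(N+2\nu)/n}{L+\mu}\le\left(\E\bigl[\|\bh-\bs\|_2^2\,\one_{\mathcal G}\bigr]\right)^{1/2}\le\frac{N}{\phi+\mu}.
\end{align*}
\item[iii.] For Gaussian errors and every $t>0$, with probability at least $1-e^{-4x}-2e^{-t^2/2}$,
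\begin{align*}
\frac{N-(3+t)\nu\sqrt L}{L+\mu}\le\|\bh-\bs\|_2\le\frac{N+(3+t)\nu\sqrt L}{\phi+\mu}.
\end{align*}
\end{itemize}
\end{theorem}

\begin{remark}
Neither denominator can be improved.
Take $p=2$, standardized predictors with $G_{12}=r\in(0,1)$, $\phi=1-r$, $L=1+r$, $\bt=\zero$, and $\bs=(b,\pm b)^\top$ with $b>\tau/(1-r)$.
As $\sigma\to0$, the error tends to $(\G+\mu\I)^{-1}\ff(\zero)$, where $\ff(\zero)=-(\tau+\mu b)(1,\pm1)^\top$.
The plus sign attains the lower bound, and the minus sign attains the upper bound.
\end{remark}

Next, we evaluate $N$.
Below, $C$ denotes a universal constant whose value may change, $Z\sim\mathcal N(0,1)$, and $\bar\Phi(u)=P(Z>u)$.
Note that $z_j\sim\mathcal N(0,\nu^2)$ for Gaussian errors and standardized predictors.

\begin{proposition}
\label{prop:N}
For each nonempty $I_{ji}$, let $\nu\ell_{ji}\in(0,\infty]$ be its length and let $\nu D_{ji}=\dist(\xi_j,I_{ji})$. Put
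\begin{align*}
q_j=f_j(0)^2+\nu^2\sum_{i:\,I_{ji}\neq\emptyset}\min\left\{\ell_{ji},\frac1{1+D_{ji}}\right\}^2\bar\Phi(D_{ji}).
\end{align*}
\begin{itemize}
\item[i.] If $z_j\sim\mathcal N(0,\nu^2)$, then $C^{-1}q_j\le\E[f_j(z_j)^2]\le Cq_j$.
\item[ii.] Under Assumptions~\ref{ast:noise} and \ref{ast:design}, the upper bound holds with $\exp(-D_{ji}^2/2)$ in place of $\bar\Phi(D_{ji})$.
\item[iii.] Let $N_\eta^2=\sum_j\E[f_j(\nu Z/(1-\eta)^2)^2]$. If every nonzero $\tilde\beta_j$ is at least $\nu/\kappa$, then $\|\ff(\zero)\|_2^2+\nu^2d\le C_\eta N_\eta^2$, where $C_\eta$ depends only on $\eta$.
\end{itemize}
\end{proposition}

At the usual level of regularization, the formula takes a simpler form.

\begin{corollary}
\label{cor:regimes}
Let Assumptions~\ref{ast:noise} and \ref{ast:design} hold, and let $\tau\ge24\nu\sqrt{\log(2p)}$. Define
\begin{align*}
Q=\begin{cases}
\sum_j\min\{\kappa|\Delta_j|,\tau\}^2, & \alpha\le1/4,\\[2pt]
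\sum_j\min\{\kappa\dist(\beta_j^*,[0,\tilde\beta_j]),\tau\}^2+\sum_j\min\{\kappa\tilde\beta_j,\nu\}^2, & \alpha=1/2,\\[2pt]
\sum_j\min\{\kappa|\beta_j^*|,\tau\}^2, & \alpha\ge3/4,
\end{cases}
\end{align*}
and for $\alpha=1/2$ assume also that $z_j\sim\mathcal N(0,\nu^2)$ for all $j$. In each of the three cases,
\begin{align*}
C^{-1}\sqrt Q-\mu\|\bD_\alpha\|_2\le N\le C\sqrt Q+\mu\|\bD_\alpha\|_2+\nu/p .
\end{align*}
Moreover, for $\eta=1/2$ the right side of \eqref{eq:K} is at most
\begin{align*}
C\chi^2\left(\frac{Q+\mu^2\|\bD_\alpha\|_2^2+\tau^2}{\nu^2}+Lx^2+\tilde s\,\one\{\alpha=1/2\}\right).
\end{align*}
\end{corollary}

To compare with \eqref{eq:old}, take $\rho=1$ and restricted eigenvalues of order one.
Then $\UT^2$ is of order $(\alpha+c)^2\lambda^2s+(1-\alpha)\lambda\|\bD\|_1$.
Up to the remainders above, the true squared error is of order $\sum_j\min\{\Delta_j^2,\lambda^2\}$ for $\alpha\le1/4$.
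This can tend to zero even when $s=p\gg n$ and $\lambda\|\bD\|_1\to\infty$.
For $\alpha\ge3/4$, it is of order $\sum_j\min\{\beta_j^{*2},\lambda^2\}$, so the source neither improves nor worsens the rate.

Assumption 2 of \citet{tomo24} is stated for all $\rho$.
At $\rho=0$ every vector satisfies \eqref{eq:cone}, so that assumption makes $\G$ positive definite.
It therefore implies our Assumption~\ref{ast:design} for every $K$, with $\phi$ and $L$ the extreme eigenvalues of $\G$.
The bound \eqref{eq:old} itself involves only $\pT$, and the next theorem improves it with no further information on the design.

\begin{theorem}
\label{thm:gre}
Let Assumption~\ref{ast:noise} hold, let the predictors be standardized, and let $0<c\le\rho$ and $0<\pT+\mu<\infty$. Define
\begin{align*}
U^*=\min\left\{\frac{\lambda(c_1\sqrt s+c_2\sqrt{|J|})+\mu\|\bD_\alpha\|_2}{\pT+\mu}+\sqrt{\frac{\lambda c_2\|\bD_{J^c}\|_1}{\pT+\mu}}\right\},
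\end{align*}
where the minimum is over all index sets $J$ and all $c_1\in[0,2\alpha\rho]$ and $c_2\in[0,2(1-\alpha)\rho]$ with $c_1+c_2=\rho+c$.
Then $\|\bh-\bs\|_2\le U^*$ with probability at least $1-2p\exp(-nc^2\lambda^2/2\sigma^2)$.
Moreover, $U^*\le\UT$, with strict inequality if $s\ge1$.
\end{theorem}

If $c\le(1-2\alpha)\rho$, one may take $c_1=0$, which removes $s$.
If $c\le(2\alpha-1)\rho$, one may take $c_2=0$, which removes $\|\bD\|_1$.

\begin{remark}
An upper restriction on $c$ is also needed for \eqref{eq:old}.
If $\bs=\bt=\zero$, $\G=\I$, and the errors are Gaussian, then $\UT=0$ for all $c$, while $\bh\ne\zero$ with a positive probability that does not depend on $c$.
\end{remark}

We now verify Assumption~\ref{ast:design} for Gaussian predictors.
The corresponding result of \citet{tomo24} requires $\alpha>1/2$, whereas the following one covers every $\alpha$.

\begin{proposition}
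\label{prop:gauss}
Let the rows of $\X$ be independent $\mathcal N(\zero,\mathbf\Sigma)$ vectors, where $\mathbf\Sigma$ has unit diagonal and eigenvalues in $[\phi_0,L_0]$.
For $\theta\in(0,1)$, take $\phi=(1-\theta)^2\phi_0$, $L=(1+\theta)^2L_0$, and $\nu=(1+\theta)\sigma/\sqrt n$.
If $K\ge\max\{d,\max_jw_j\}$ and $n\ge64K/\theta^2$, then Assumption~\ref{ast:design} holds with probability at least $1-2\exp(-\theta^2n/16)$.
\end{proposition}

In the setting of Proposition~\ref{prop:N}(iii), Theorem~\ref{thm:main} thus applies to a well-conditioned Gaussian design once $N_\eta/\sigma$, $\tau/\sigma$, and $\log^2(2np)/n$ are below a small constant.
We make no claim when the right side of \eqref{eq:K} is too large for Assumption~\ref{ast:design} to hold.

\section{Minimax Optimality}

The penalty treats a coefficient that moves from $\tilde\beta_j$ toward zero differently from one that leaves $[0,\tilde\beta_j]$.
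\citet{mdr17} identified this distinction when counting the measurements needed by $\ell_1$-$\ell_1$ minimization.
We show that the Transfer Elastic Net makes statistically optimal use of it.

For integers $k_1,k_2\ge1$, let
\begin{align*}
\Theta=\left\{\bb\in\R^p:\ \#\{j:0\le\beta_j<\tilde\beta_j\}\le k_1,\ \ \#\{j:\beta_j\notin[0,\tilde\beta_j]\}\le k_2\right\}.
\end{align*}
Thus at most $k_1$ source effects weaken or vanish, at most $k_2$ effects appear, grow, or change sign, and the rest are unchanged. Put
\begin{align*}
\Lambda_1=\log(\tilde s/k_1),\qquad\Lambda_2=\log(p/k_2),\qquad R=k_1\Lambda_1+k_2\Lambda_2,\qquad k=k_1+k_2 .
\end{align*}

\begin{theorem}
\label{thm:minimax}
Let $\X$ have independent $\mathcal N(0,1)$ entries, and let the errors be Gaussian and independent of $\X$.
Consider a sequence of problems with $\tilde s\le p/2$, $\Lambda_1\le\Lambda_2$, $\Lambda_1\to\infty$, and $R/n\to0$.
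Fix $\zeta\in(0,1)$.
\begin{itemize}
\item[i.] With $\rho=1$, $\lambda=(1+\zeta)\sigma\sqrt{2\Lambda_2/n}$, and $\alpha=\frac12\bigl(1-\sqrt{\Lambda_1/\Lambda_2}\bigr)$,
\begin{align*}
\inf_{\bs\in\Theta}P\left(\|\bh-\bs\|_2^2\le(1+\zeta)^3\,\frac{2\sigma^2R}{n}\right)\to1 .
\end{align*}
\end{itemize}
Assume in addition that every nonzero $\tilde\beta_j$ is at least $\sigma\sqrt{2\Lambda_2/n}$.
\begin{itemize}
\item[ii.] With the infimum taken over all estimators based on $(\X,\by,\bt)$,
\begin{align*}
\inf_{\check{\bb}}\sup_{\bs\in\Theta}P\left(\|\check{\bb}-\bs\|_2^2\ge(1-\zeta)\,\frac{2\sigma^2R}{n}\right)\to1 .
\end{align*}
\item[iii.] For $\alpha=0$ and for $\alpha=1$,
\begin{align*}
\inf_{\lambda>0,\ \rho\in[0,1]}\ \sup_{\bs\in\Theta}P\left(\|\bh-\bs\|_2^2\ge(1-\zeta)\,\frac{2\sigma^2k\log(p/k)}{n}\right)\to1 .
\end{align*}
\end{itemize}
\end{theorem}

Since $\zeta$ is arbitrary, $2\sigma^2R/n$ is the exact asymptotic minimax squared error over $\Theta$.
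It is the counterpart of the value $2\sigma^2s\log(p/s)/n$ for sparse regression without a source \citep{sc16}.
The theorem allows $s\gg n$, in which case the numerator of \eqref{eq:old}, divided by $\sigma$, diverges.
The tuning in part (i) uses $\sigma$, $k_1$, and $k_2$; we do not study adaptation to these quantities.

Part (iii) shows that both $\ell_1$ penalties can be necessary.
For example, let $k_1=\lceil\log p\rceil$, $k_2=1$, $\tilde s=k_1^2$, and $n=\lceil\sqrt p\rceil$.
Then the Elastic Net, whether fitted to $\by$ or to the residual $\by-\X\bt$, misses the minimax squared error by a factor of order at least $\log p/\log\log p$ for every choice of $(\lambda,\rho)$.

\renewcommand{\thesection}{Appendix \Alph{section}}
\setcounter{section}{0}

\section{Proof of Theorem \ref{thm:main}}

We begin with the optimality conditions.
Let $h_j(b)=\tau\{\alpha|b|+(1-\alpha)|b-\tilde\beta_j|\}$.
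Up to an additive constant,
\begin{align*}
\mathcal L(\bs+\bv)=\frac12\bv^\top(\G+\mu\I)\bv-(\bz+\mu\bD_\alpha)^\top\bv+\sum_jh_j(\beta_j^*+v_j).
\end{align*}
Hence $\bs+\bv$ is a minimizer if and only if
\begin{align}
\label{eq:kkt}
\bigl(\bz+\mu\bD_\alpha-(\G+\mu\I)\bv\bigr)_j\in\partial h_j(\beta_j^*+v_j)\qquad\text{for all $j$.}
\end{align}
The slopes of $h_j$ on $(-\infty,0)$, $(0,\tilde\beta_j)$, and $(\tilde\beta_j,\infty)$ are $-\tau$, $(2\alpha-1)\tau$, and $\tau$. Therefore
\begin{align}
\label{eq:prox}
T_j(y)=\kappa b\iff y-\kappa b\in\partial h_j(b),
\end{align}
and in particular $|T_j(y)-y|\le\tau$.
With $\M=\frac{\phi+L}2\I-\G$, condition \eqref{eq:kkt} is thus equivalent to
\begin{align*}
\bv=\Psi(\bv),\qquad\Psi(\bv):=\ff(\bz+\M\bv)/\kappa .
\end{align*}

We use four elementary facts.
First, $f_j$ is nondecreasing and $1$-Lipschitz, and
\begin{align}
\label{eq:margin}
|f_j(u)-f_j(0)|\le(|u|-m_j)_+ .
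\end{align}
Second, $z_j$ is sub-Gaussian with variance proxy $\nu^2$, so $\E z_j^2\le\nu^2$ and $P(|z_j|>u)\le2e^{-u^2/2\nu^2}$.
Integrating the tail gives, for $u\ge0$,
\begin{align}
\label{eq:moments}
\E(|z_j|-u)_+^2\le4\nu^2e^{-u^2/2\nu^2},\qquad\E\|\bz\|_2^4\le p\sum_j\E z_j^4\le16p^2\nu^4 .
\end{align}
Third, let $\omega=(L-\phi)/2$ and $w(J)\le5K$.
By Assumption~\ref{ast:design}, the compression of the symmetric matrix $\M$ to $V_J$ has norm at most $\omega$.
Since $V_J$ contains $\ee_j$ for $j\in J$,
\begin{align}
\label{eq:M}
\|(\M\bv)_J\|_2\le\omega\|\bv\|_2\qquad\text{for all $\bv\in V_J$.}
\end{align}
Fourth, since $\max_jw_j\le K$, every set of weight greater than $K$ has a subset with weight in $(K,2K]$.

Define
\begin{align*}
F(\be)=\max_{w(J)\le2K}\Bigl\{\sum_{j\in J}\bigl(|z_j|-(1-\eta)m_j\bigr)_+^2\Bigr\}^{1/2},\qquad
F_0=\frac{\eta\nu\sqrt K}{2\chi},\qquad\mathcal G=\{F(\be)\le F_0\}.
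\end{align*}
For $w(J)\le5K$, the linear map $\be\mapsto\bz_J$ has norm at most $\sqrt{L/n}\le\nu\sqrt L/\sigma$.
Thus $F$ is convex and $(\nu\sqrt L/\sigma)$-Lipschitz.

\begin{lemma}
\label{lem:event}
We have $P(\mathcal G^c)\le e^{-4x}$. On $\mathcal G$, the set
\begin{align*}
A=A(\be)=\{j:m_j\le\nu\}\cup\{j:m_j>\nu,\ |z_j|>(1-\eta/2)m_j\}
\end{align*}
satisfies $w(A)\le2K$, and $\|\ff(\bz)\|_2\le2F_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:moments}, $\E F^2\le4\nu^2d$.
The Gaussian concentration inequality states that a $1$-Lipschitz function of a standard normal vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ \citep[Theorem 5.6]{blm13}.
For Gaussian errors, it gives $F\le2\nu\sqrt d+\nu\sqrt{8Lx}$ with probability at least $1-e^{-4x}$.
This bound is at most $F_0$ under \eqref{eq:K} with $x$ in place of $x^2$.

For general errors, we use the convex distance inequality of \citet{tal95}: if $\boldsymbol W$ has independent coordinates in $[-B,B]$ and $\mathcal A$ is convex, then
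\begin{align*}
P(\boldsymbol W\in\mathcal A)\,P\bigl(\dist(\boldsymbol W,\mathcal A)\ge t\bigr)\le\exp(-t^2/16B^2).
\end{align*}
Let $B=\sigma\sqrt{12x}$ and $\Omega=\{\|\be\|_\infty\le B\}$.
Then $P(\Omega^c)\le2ne^{-6x}\le e^{-4x}/2$, and the errors remain independent conditionally on $\Omega$.
The convex set $\mathcal A=\{F\le4\nu\sqrt d\}$ has probability at least $3/4$ by Markov's inequality, so $P(\mathcal A\mid\Omega)\ge1/2$.
Taking $t=34\sigma x$ yields
\begin{align*}
P\bigl(F>4\nu\sqrt d+34\nu\sqrt L\,x\ \big|\ \Omega\bigr)\le2e^{-6x}\le e^{-4x}/2 .
\end{align*}
Since $4^2+34^2\le5000/4$, this threshold is at most $F_0$ by \eqref{eq:K}. The probability bound follows.

Now let $\be\in\mathcal G$.
Each index with $m_j\le\nu$ has weight one and contributes at least $e^{-1/2}$ to $d$.
The first part of $A$ therefore has weight at most $\sqrt e\,d\le K$.
If the second part had weight greater than $K$, it would contain a set $J$ with $K<w(J)\le2K$, and then
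$F^2\ge\sum_{j\in J}\eta^2m_j^2/4>\eta^2\nu^2K/4\ge F_0^2$.
Hence $w(A)\le2K$.
By \eqref{eq:margin}, the vector $\ff(\bz)-\ff(\zero)$ is supported on $A$ and has norm at most $F\le F_0$.
Finally, $\|\ff(\zero)\|_2\le F_0$ by \eqref{eq:K}.
\end{proof}

\begin{lemma}
\label{lem:fixed}
On $\mathcal G$, the map $\Psi$ has a unique fixed point $\hat{\bv}$, and $\|\kappa\hat{\bv}-\ff(\bz)\|_2\le\omega\|\hat{\bv}\|_2$.
\end{lemma}

\begin{proof}
Put $\delta=\omega/\kappa<1$ and $r=\|\ff(\bz)\|_2/(\phi+\mu)$, and note that $\kappa(1-\delta)=\phi+\mu$.
For $\bv\in\R^p$, let
\begin{align*}
J(\bv)=\{j\notin A:|(\M\bv)_j|\ge\eta m_j/2\}.
\end{align*}
If $j\notin A\cup J(\bv)$, then $|z_j+(\M\bv)_j|\le m_j$. By \eqref{eq:margin},
\begin{align}
\label{eq:frozen}
\Psi(\bv)_j=f_j(0)/\kappa\quad\text{for $j\notin A\cup J(\bv)$,}\qquad\text{so that}\quad\Psi(\bv)\in V_{A\cup J(\bv)}.
\end{align}

\emph{Step 1: few coordinates move.}
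Let $\mathcal C$ be the closed set of vectors of norm at most $r$ that belong to some $V_{J'}$ with $w(J')\le3K$.
We claim that $w(J(\bv))\le K$ for all $\bv\in\mathcal C$.
Otherwise, choose $J\subseteq J(\bv)$ with $K<w(J)\le2K$.
Applying \eqref{eq:M} to $J\cup J'$ and using Lemma~\ref{lem:event}, we obtain the contradiction
\begin{align*}
\frac{\eta\nu\sqrt K}2<\|(\M\bv)_J\|_2\le\omega r\le\frac\chi2\|\ff(\bz)\|_2\le\chi F_0=\frac{\eta\nu\sqrt K}2 .
\end{align*}

\emph{Step 2: the iterates converge.}
Let $\bv_0=\zero$, $\bv_{i+1}=\Psi(\bv_i)$, $J_i=J(\bv_i)$, and $J_{-1}=\emptyset$.
We show by induction that
\begin{align*}
\bv_i\in\mathcal C\qquad\text{and}\qquad\|\bv_{i+1}-\bv_i\|_2\le\delta^i\|\ff(\bz)\|_2/\kappa .
\end{align*}
This is clear for $i=0$. Let $i\ge1$, and assume it for all smaller indices.
Summing the increments gives $\|\bv_i\|_2\le r$.
By \eqref{eq:frozen} and Step 1, $\bv_i\in V_{A\cup J_{i-1}}$ and $w(A\cup J_{i-1})\le3K$.
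Thus $\bv_i\in\mathcal C$, and $w(J_i)\le K$.
The set $J=A\cup J_i\cup J_{i-1}\cup J_{i-2}$ has weight at most $5K$.
By \eqref{eq:frozen}, $\bv_{i+1}-\bv_i$ is supported on $J$, and $\bv_i-\bv_{i-1}\in V_J$. Therefore
\begin{align*}
\|\bv_{i+1}-\bv_i\|_2\le\kappa^{-1}\bigl\|\bigl(\M(\bv_i-\bv_{i-1})\bigr)_J\bigr\|_2\le\delta\|\bv_i-\bv_{i-1}\|_2 ,
\end{align*}
which completes the induction.
The iterates consequently converge to a fixed point $\hat{\bv}\in\mathcal C$.

\emph{Step 3: the bound and uniqueness.}
Let $J=A\cup J(\hat{\bv})$. Then $w(J)\le3K$ and $\hat{\bv}\in V_J$.
The vector $\kappa\hat{\bv}-\ff(\bz)=\ff(\bz+\M\hat{\bv})-\ff(\bz)$ is supported on $J$.
Its norm is therefore at most $\|(\M\hat{\bv})_J\|_2\le\omega\|\hat{\bv}\|_2$.

If $\bv'$ is a fixed point sufficiently close to $\hat{\bv}$, then $J(\bv')\subseteq J(\hat{\bv})$ by continuity.
By \eqref{eq:frozen}, $\bv'-\hat{\bv}$ is supported on $J$, and \eqref{eq:M} gives $\|\bv'-\hat{\bv}\|_2\le\delta\|\bv'-\hat{\bv}\|_2$.
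So $\hat{\bv}$ is an isolated fixed point.
The fixed points are the minimizers of a convex function and form a convex set. Hence there is only one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) follows from Lemma~\ref{lem:fixed} and the triangle inequality, because $\kappa-\omega=\phi+\mu$ and $\kappa+\omega=L+\mu$.

For part (ii), let $H=\|\ff(\bz)\|_2$, so that $\|H\|_{L^2}=N$.
The upper bound is immediate from part (i).
The Cauchy--Schwarz inequality, \eqref{eq:moments}, and $e^{-x}\le1/(2np)$ give
\begin{align}
\label{eq:bad}
\bigl\|\,\|\bz\|_2\one_{\mathcal G^c}\bigr\|_{L^2}\le2\sqrt p\,\nu e^{-x}\le\nu/n .
\end{align}
Since $|H-\|\ff(\zero)\|_2|\le\|\bz\|_2$, we have $\|\ff(\zero)\|_2\le N+\sqrt p\,\nu$ and
\begin{align*}
\|H\one_{\mathcal G^c}\|_{L^2}\le(N+\sqrt p\,\nu)e^{-2x}+\nu/n\le(N+2\nu)/n .
\end{align*}
The lower bound now follows from part (i) and $\|H\one_{\mathcal G}\|_{L^2}\ge N-\|H\one_{\mathcal G^c}\|_{L^2}$.

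For part (iii), regard $H$ as a function of $\be$ and $\mathcal G$ as a subset of $\R^n$, which contains $\zero$.
For $\be,\be'\in\mathcal G$, the corresponding difference $\ff(\bz)-\ff(\bz')$ is supported on $A(\be)\cup A(\be')$, a set of weight at most $4K$.
Hence $H$ is $(\nu\sqrt L/\sigma)$-Lipschitz on $\mathcal G$. The function
\begin{align*}
\bar H(\be)=\inf_{\be'\in\mathcal G}\bigl\{H(\be')+(\nu\sqrt L/\sigma)\|\be-\be'\|_2\bigr\}
\end{align*}
is nonnegative, has the same Lipschitz constant on $\R^n$, and equals $H$ on $\mathcal G$.
Comparing both functions with their common value at $\zero$, we get
\begin{align*}
|H-\bar H|\le\bigl(\|\bz\|_2+\nu\sqrt L\,\|\be/\sigma\|_2\bigr)\one_{\mathcal G^c}.
\end{align*}
As in \eqref{eq:bad}, $\bigl\|\,\|\be/\sigma\|_2\one_{\mathcal G^c}\bigr\|_{L^2}\le2\sqrt n\,e^{-x}\le1$.
Thus $\|H-\bar H\|_{L^2}\le2\nu\sqrt L$.
By the Gaussian Poincar\'e inequality, a $1$-Lipschitz function of a standard normal vector has variance at most one.
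It follows that $0\le\|\bar H\|_{L^2}-\E\bar H\le\nu\sqrt L$, and so $|\E\bar H-N|\le3\nu\sqrt L$.
Gaussian concentration gives $|\bar H-N|\le(3+t)\nu\sqrt L$ with probability at least $1-2e^{-t^2/2}$.
Intersecting this event with $\mathcal G$ and applying part (i) proves the claim.
\end{proof}

\section{Proof of Proposition \ref{prop:N}}

\begin{proof}
Fix $j$. Let $\nu Y_i(u)$ be the length of the part of $I_{ji}$ that lies between $\xi_j$ and $\xi_j+\nu u$.
Then $|f_j(\nu u)-f_j(0)|=\nu\sum_iY_i(u)$.
Write $\ell=\ell_{ji}$ and $D=D_{ji}$.
At least half of $I_{ji}$ lies on one side of $\xi_j$. For the corresponding sign,
\begin{align*}
\min\{\ell/2,(\pm u-D)_+\}\le Y_i(u)\le\min\{\ell,(|u|-D)_+\}.
\end{align*}
For any random variable $W$, we have $\E\min\{\ell,(W-D)_+\}^2=\int_0^\ell2uP(W>D+u)\,du$. Also,
\begin{align*}
\int_0^\ell2ue^{-Du-u^2/2}\,du\le\min\{\ell^2,2,2/D^2\}\le8\min\{\ell,(1+D)^{-1}\}^2 .
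\end{align*}
For $u\ge0$, $\bar\Phi(u)$ is within universal factors of $e^{-u^2/2}/(1+u)$.
Hence $\bar\Phi(D+u)\le C\bar\Phi(D)e^{-Du-u^2/2}$ for all $u\ge0$, and $\bar\Phi(D+u)\ge C^{-1}\bar\Phi(D)$ for $0\le u\le(1+D)^{-1}$.
Therefore $\E Y_i(Z)^2$ is within universal factors of $\min\{\ell,(1+D)^{-1}\}^2\bar\Phi(D)$.
This gives the upper bound in part (i).

By monotonicity, $|f_j(\nu Z)|\ge|f_j(0)|$ with probability at least $1/2$. Consequently,
\begin{align*}
f_j(0)^2\le2\E[f_j(\nu Z)^2],\qquad\E[\{f_j(\nu Z)-f_j(0)\}^2]\le6\E[f_j(\nu Z)^2],
\end{align*}
which gives the lower bound.
Part (ii) follows from the same integral and $P(|z_j|/\nu>D+u)\le2e^{-D^2/2}e^{-Du-u^2/2}$.

For part (iii), apply part (i) with $\nu'=\nu/(1-\eta)^2$ in place of $\nu$, and keep only the interval nearest to $\xi_j$.
Its length is at least $\nu$. With $D'=m_j/\nu'$, we obtain
\begin{align*}
C\,\E[f_j(\nu'Z)^2]\ge f_j(0)^2+\nu^2(1+D')^{-3}e^{-D'^2/2}.
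\end{align*}
The $j$th term of $d$ equals $\exp\{-D'^2/2(1-\eta)^2\}$, which is at most $C_\eta(1+D')^{-3}e^{-D'^2/2}$.
It remains to sum over $j$.
\end{proof}

\section{Proof of Corollary \ref{cor:regimes}}

\begin{proof}
Let $P_j$ be $\{\tilde\beta_j\}$, $[0,\tilde\beta_j]$, and $\{0\}$ in the three cases, respectively, and let $|P_j|$ be its length.
The function $h_j$ is minimal on $P_j$, and its slope outside $P_j$ has absolute value between $\tau/2$ and $\tau$.
By \eqref{eq:prox}, this has two consequences.
\begin{itemize}
\item[(a)] If $\dist(y,\kappa P_j)\le\tau/2$, then $T_j(y)$ is the projection of $y$ onto $\kappa P_j$.
\item[(b)] If $T_j(y)\notin\kappa P_j$, then $|T_j(y)-y|\ge\tau/2$.
\end{itemize}
Let $f_j^\circ(u)=T_j(\kappa\beta_j^*+u)-\kappa\beta_j^*$, and let $N^\circ$ be the corresponding value of $N$.
Since $|f_j-f_j^\circ|\le\mu|\Delta_{\alpha,j}|$, we have $|N-N^\circ|\le\mu\|\bD_\alpha\|_2$.

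Put $r_j=\min\{\kappa\dist(\beta_j^*,P_j),\tau/4\}$. For $|u|\le\tau/4$,
\begin{align}
\label{eq:scalar}
r_j\le|f_j^\circ(u)|\le5r_j+\min\{|u|,\kappa|P_j|\}.
\end{align}
The lower bound follows from (b).
The upper bound follows from (a) when $r_j<\tau/4$, and from $|T_j(y)-y|\le\tau$ otherwise.
For general $u$, the upper bound increases by at most $(|u|-\tau/4)_+$.
By \eqref{eq:moments}, $\sum_j\E(|z_j|-\tau/4)_+^2\le4p\nu^2(2p)^{-18}\le\nu^2/p^2$.
Hence $N^\circ\le C\sqrt Q+\nu/p$.

Since $P(|z_j|\le\tau/4)\ge1/2$, \eqref{eq:scalar} also gives $\E[f_j^\circ(z_j)^2]\ge r_j^2/2$.
For $\alpha=1/2$ and $\tilde\beta_j>0$, we further need $\E[f_j^\circ(z_j)^2]\ge C^{-1}\min\{\kappa\tilde\beta_j,\nu\}^2$.
This is clear if $r_j\ge\nu$.
Otherwise $\kappa\beta_j^*$ is within distance $\nu$ of $I_{j2}=(0,\kappa\tilde\beta_j)$, and it follows from Proposition~\ref{prop:N}(i), whose proof applies to any value of $\xi_j$.
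Thus $N^\circ\ge C^{-1}\sqrt Q$.

It remains to bound the terms in \eqref{eq:K}.
We have $w_j\le\tau^2/\nu^2$, and \eqref{eq:scalar} gives $\|\ff(\zero)\|_2\le5\sqrt Q+\mu\|\bD_\alpha\|_2$.
If $r_j<\tau/4$, $\mu|\Delta_{\alpha,j}|\le\tau/8$, and $|P_j|=0$, then $m_j\ge\tau/8$ by (a).
Such an index contributes at most $\exp(-\tau^2/512\nu^2)\le1/p$ to $d$.
Counting the other indices, we find
\begin{align*}
d\le1+(16Q+64\mu^2\|\bD_\alpha\|_2^2)/\tau^2+\tilde s\,\one\{\alpha=1/2\}.
\end{align*}
As $\tau\ge\nu$, the last assertion follows.
\end{proof}

\section{Proof of Theorem \ref{thm:gre}}

\begin{proof}
By a union bound, $\|\bz\|_\infty\le c\lambda$ with the stated probability. We work on this event.
Let $\bv=\bh-\bs$. By \eqref{eq:kkt}, there are $g_j\in\partial h_j(\hat\beta_j)$ such that
\begin{align}
\label{eq:energy}
0\le\bv^\top(\G+\mu\I)\bv\le\mu\|\bD_\alpha\|_2\|\bv\|_2+\sum_j(c\lambda|v_j|-g_jv_j).
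\end{align}
Convexity and the triangle inequality give
\begin{align*}
-\sum_jg_jv_j\le\sum_j\{h_j(\beta_j^*)-h_j(\hat\beta_j)\}
\le\tau\alpha(\|\bv_S\|_1-\|\bv_{S^c}\|_1)+\tau(1-\alpha)(\|\bD\|_1-\|\bv-\bD\|_1).
\end{align*}
Hence $\bv$ satisfies \eqref{eq:cone}, and $\bv^\top\G\bv\ge\pT\|\bv\|_2^2$.

Let $\iota_j=\one\{j\in S\}$ and $\iota_j'=\one\{|v_j|\le|\Delta_j|\}$.
If $\iota_j=0$, then $\hat\beta_j=v_j$.
If $\iota_j'=0$, then $\hat\beta_j-\tilde\beta_j=v_j-\Delta_j$ has the sign of $v_j$.
For admissible $c_1$ and $c_2$, it follows that
\begin{align*}
c\lambda|v_j|-g_jv_j
\le\lambda|v_j|\bigl\{c+\rho-2\alpha\rho(1-\iota_j)-2(1-\alpha)\rho(1-\iota_j')\bigr\}
\le\lambda|v_j|(c_1\iota_j+c_2\iota_j').
\end{align*}
Moreover, $\sum_j\iota_j|v_j|\le\sqrt s\,\|\bv\|_2$ and $\sum_j\iota_j'|v_j|\le\sqrt{|J|}\,\|\bv\|_2+\|\bD_{J^c}\|_1$.
Substitution in \eqref{eq:energy} yields
\begin{align*}
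(\pT+\mu)\|\bv\|_2^2\le\bigl\{\lambda(c_1\sqrt s+c_2\sqrt{|J|})+\mu\|\bD_\alpha\|_2\bigr\}\|\bv\|_2+\lambda c_2\|\bD_{J^c}\|_1 .
\end{align*}
For $a,b\ge0$, the inequality $u^2\le au+b$ implies $u\le a+\sqrt b$. Thus $\|\bv\|_2\le U^*$.

For the comparison, take $J=\emptyset$, $c_1=\{c+(2\alpha-1)\rho\}_+$, and $c_2=\min\{\rho+c,2(1-\alpha)\rho\}$.
This choice is admissible because $c\le\rho$.
It satisfies $c_1\le\alpha\rho+c$ and $\lambda c_2\|\bD\|_1(\pT+\mu)\le D$, where $D$ is as in \eqref{eq:old}.
The last inequality is strict if $s\ge1$.
\end{proof}

\section{Proof of Proposition \ref{prop:gauss}}

\begin{proof}
Since $\sum_je^{-w_j/2}\le d\le K$, the number of sets $J$ with $w(J)\le5K$ is at most
\begin{align*}
e^{5K/2}\sum_Je^{-w(J)/2}=e^{5K/2}\prod_j(1+e^{-w_j/2})\le e^{4K}.
\end{align*}
Each corresponding space $V_J$ is deterministic and has dimension at most $5K+1\le6K$.
With probability at least $1-2e^{-t^2/2}$, the singular values of an $n\times q$ standard Gaussian matrix with $q\le n$ lie within $\sqrt q+t$ of $\sqrt n$ \citep[Theorem II.13]{ds01}.
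We apply this on each space $\mathbf\Sigma^{1/2}V_J$ with $t=\theta\sqrt n/2\ge\sqrt{6K}$. We obtain
\begin{align*}
(1-\theta)^2\bv^\top\mathbf\Sigma\bv\le\bv^\top\G\bv\le(1+\theta)^2\bv^\top\mathbf\Sigma\bv
\end{align*}
on all the spaces $V_J$, except with probability at most $2e^{4K-\theta^2n/8}\le2e^{-\theta^2n/16}$.
Since $w_j\le K$, we may take $\bv=\ee_j$, which gives $G_{jj}\le(1+\theta)^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:minimax}}

The lower bounds rest on the following lemma.
It combines the classical prior with one spike per block, as used by \citet{sc16}, with a standard change of measure.

\begin{lemma}
\label{lem:blocks}
Let $\X$ and $\be$ be as in Theorem~\ref{thm:minimax}, and fix $\theta\in(0,1)$.
Let $B_1,\ldots,B_k$ be disjoint index sets, and let the real numbers $a_i$ satisfy $a_i^2=2(1-\theta)\sigma^2\log|B_i|/n$.
Let $\bs=\bb^0+\sum_ia_i\ee_{j_i}$, where $\bb^0$ is deterministic and the $j_i$ are independent and uniform on $B_i$.
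If $n\to\infty$ and $\min_i|B_i|\to\infty$, then, uniformly over all estimators,
\begin{align*}
P\Bigl(\|\check{\bb}-\bs\|_2^2\ge(1-\theta)^3\sum_ia_i^2\Bigr)\to1 .
\end{align*}
\end{lemma}

\begin{proof}
Fix $i$ and condition on all $j_l$ with $l\ne i$. Put
\begin{align*}
\boldsymbol u=(\check{\bb}-\bb^0)_{B_i}/a_i,\qquad\mathcal T_i=\{j\in B_i:\|\boldsymbol u-\ee_j\|_2<1-\theta\}.
\end{align*}
If $j\in\mathcal T_i$, then $u_j>\theta$ and $\|\boldsymbol u\|_2<2$. Hence $|\mathcal T_i|\le4/\theta^2$.

Let $P_j$ be the law of $(\X,\by)$ given $j_i=j$, and let $P_0$ be the law when the $i$th spike is removed.
Under $P_j$,
\begin{align*}
\log\frac{dP_j}{dP_0}=\frac{a_i^2\|\X\ee_j\|_2^2}{2\sigma^2}+\frac{a_i\be^\top\X\ee_j}{\sigma^2}
\end{align*}
has mean $\Gamma=(1-\theta)\log|B_i|$ and variance $2\Gamma^2/n+2\Gamma$.
We split according to whether the likelihood ratio exceeds $|B_i|^{1-\theta/2}$. Chebyshev's inequality then gives
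\begin{align*}
P_j(j\in\mathcal T_i)\le\frac8{\theta^2}\left(\frac1n+\frac1{\log|B_i|}\right)+|B_i|^{1-\theta/2}P_0(j\in\mathcal T_i).
\end{align*}
The average of the last term over $j\in B_i$ is at most $4\theta^{-2}|B_i|^{-\theta/2}$.
Thus $P(j_i\in\mathcal T_i)\to0$, uniformly in $i$ and in the estimator.
By Markov's inequality, $\sum_ia_i^2\one\{j_i\in\mathcal T_i\}\le\theta\sum_ia_i^2$ with probability tending to one.
Every block with $j_i\notin\mathcal T_i$ contributes at least $(1-\theta)^2a_i^2$ to the squared error, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
\emph{Part (i).}
Choose $\theta,\eta\in(0,1)$, depending only on $\zeta$, such that $(1-\eta)(1+\zeta)\ge1+\theta$ and $(1-\theta)^{-4}<1+\zeta$.
Take $\phi$, $L$, and $\nu$ as in Proposition~\ref{prop:gauss} with $\phi_0=L_0=1$.
Here $\mu=0$ and $\tau=\lambda$. Put
\begin{align*}
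\gamma=(1-2\alpha)\lambda=(1+\zeta)\sigma\sqrt{2\Lambda_1/n}.
\end{align*}
Let $\bs\in\Theta$. There are three types of coordinates.
\begin{itemize}
\item If $\beta_j^*=\tilde\beta_j$, then $f_j(0)=0$. The margin is $\gamma$ when $\tilde\beta_j>0$ and $\lambda$ when $\tilde\beta_j=0$.
\item If $0\le\beta_j^*<\tilde\beta_j$, then $f_j(-\gamma)=0$ by \eqref{eq:prox}, so $|f_j(0)|\le\gamma$.
\item Otherwise, $|f_j(0)|\le\lambda$.
\end{itemize}
Consequently,
\begin{align*}
\|\ff(\zero)\|_2^2\le k_1\gamma^2+k_2\lambda^2=(1+\zeta)^2\frac{2\sigma^2R}n,\qquad
d\le k+\tilde se^{-\Lambda_1}+pe^{-\Lambda_2}=2k=o(R).
\end{align*}
By \eqref{eq:margin} and \eqref{eq:moments}, $N\le\|\ff(\zero)\|_2+2\nu\sqrt d$ for every design that satisfies Assumption~\ref{ast:design}.

The function $u\log(p/u)$ increases on $[1,p/e]$, so eventually $\log p\le k_2\Lambda_2\le R$.
Also, $\max_jw_j=O(\Lambda_2)$.
With $x=\log(2np)$, the Gaussian version of \eqref{eq:K} therefore holds for some $K=O(R+\log n)=o(n)$.
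By Proposition~\ref{prop:gauss}, Assumption~\ref{ast:design} holds with probability tending to one.
We apply Theorem~\ref{thm:main}(iii) conditionally on $\X$ with $t=R^{1/4}$. With probability tending to one,
\begin{align*}
\|\bh-\bs\|_2\le\frac{1+\zeta+o(1)}{(1-\theta)^2}\sqrt{\frac{2\sigma^2R}n}.
\end{align*}
All the estimates are uniform over $\Theta$, and part (i) follows from the choice of $\theta$.

\emph{Part (ii).}
We apply Lemma~\ref{lem:blocks} with $\bb^0=\bt$.
Take $k_1$ blocks of size $\lfloor\tilde s/k_1\rfloor$ in the support of $\bt$, with $a_i<0$, and $k_2$ blocks of size $\lfloor p/(2k_2)\rfloor$ outside it.
Each $|a_i|$ is smaller than every nonzero $\tilde\beta_j$, so the prior is supported on $\Theta$.
Moreover, $\sum_ia_i^2=(1-\theta+o(1))2\sigma^2R/n$.
It suffices to choose $\theta$ with $(1-\theta)^4>1-\zeta$.

\emph{Part (iii).}
For $\alpha=1$, the estimator is an ordinary Elastic Net with true parameter $\boldsymbol b=\bs$.
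For $\alpha=0$, the vector $\bh-\bt$ is an ordinary Elastic Net computed from $\by-\X\bt$, with true parameter $\boldsymbol b=\bs-\bt$.
The solution is unique by strict convexity if $\rho<1$.
It is almost surely unique if $\rho=1$, because the design has a density \citep{tib13}.
By the symmetry of the design, the law of the error norm is unchanged by signed permutations of $\boldsymbol b$.

Take $\theta$ as in part (ii), and let $a>0$ satisfy $a^2=2(1-\theta)\sigma^2\log\lfloor p/(2k)\rfloor/n$. Note that $p/k\to\infty$.
Starting from $\bt$, set $k_2$ zero entries to $a$.
Then set $k_1$ of the originally nonzero entries to $a$ if $\alpha=1$, or decrease them by $a$ if $\alpha=0$.
The result is a vector $\bs\in\Theta$ for which these $k$ entries of $\boldsymbol b$ have absolute value $a$.
Let $\bb^0$ be $\boldsymbol b$ with these entries set to zero.
It has at most $p/2$ nonzero entries, so we can place $k$ blocks of size $\lfloor p/(2k)\rfloor$ outside its support.
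Every vector in the support of the prior of Lemma~\ref{lem:blocks} is then a signed permutation of $\boldsymbol b$.
The conclusion of the lemma therefore holds at $\boldsymbol b$ itself, uniformly in $(\lambda,\rho)$.
Since $ka^2=(1-\theta+o(1))2\sigma^2k\log(p/k)/n$, part (iii) follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bellec(2017)]{b17}
Bellec, P.~C. (2017). Optimistic lower bounds for convex regularized least-squares. arXiv:1703.01332.

\bibitem[Bellec(2018)]{b18}
Bellec, P.~C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

\bibitem[Bellec and Kuchibhotla(2019)]{bk19}
Bellec, P.~C. and Kuchibhotla, A.~K. (2019). First order expansion of convex regularized estimators. \emph{Advances in Neural Information Processing Systems}, 32. arXiv:1910.05480.

\bibitem[Boucheron et~al.(2013)]{blm13}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

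\bibitem[Davidson and Szarek(2001)]{ds01}
Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1, pages 317--366. North-Holland.

\bibitem[Javanmard and Montanari(2018)]{jm18}
Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: Optimal sample size for Gaussian designs. \emph{Annals of Statistics}, 46:2593--2622.

\bibitem[Lecu\'e and Shang(2026)]{ls26}
Lecu\'e, G. and Shang, Z. (2026). Sharp convergence rate of the estimation error of LASSO via the Feature Space Decomposition method. arXiv:2610.30622.

\bibitem[Mota et~al.(2014)]{mdr17}
Mota, J.~F.~C., Deligiannis, N., and Rodrigues, M.~R.~D. (2014). Compressed sensing with prior information: Optimal strategies, geometry, and bounds. arXiv:1408.5250.

\bibitem[Okajima and Obuchi(2024)]{oo24}
Okajima, K. and Obuchi, T. (2024). Transfer learning in $\ell_1$ regularized regression: Hyperparameter selection strategy based on sharp asymptotic analysis. arXiv:2409.17704.

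\bibitem[Rauhut and Ward(2016)]{rw16}
Rauhut, H. and Ward, R. (2016). Interpolation via weighted $\ell_1$ minimization. \emph{Applied and Computational Harmonic Analysis}, 40:321--351.

\bibitem[Su and Cand\`es(2016)]{sc16}
Su, W. and Cand\`es, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Annals of Statistics}, 44:1038--1068.

\bibitem[Takada and Fujisawa(2020)]{tf20}
Takada, M. and Fujisawa, H. (2020). Transfer learning via $\ell_1$ regularization. \emph{Advances in Neural Information Processing Systems}, 33. arXiv:2006.14845.

\bibitem[Takada and Fujisawa(2023)]{tf23}
Takada, M. and Fujisawa, H. (2023). Adaptive Lasso, Transfer Lasso, and beyond: An asymptotic perspective. arXiv:2308.15838.

\bibitem[Talagrand(1995)]{tal95}
Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publications Math\'ematiques de l'IH\'ES}, 81:73--205.

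\bibitem[Tibshirani(1996)]{tib96}
Tibshirani, R. (1996). Regression shrinkage and selection via the Lasso. \emph{Journal of the Royal Statistical Society, Series B}, 58:267--288.

\bibitem[Tibshirani(2013)]{tib13}
Tibshirani, R.~J. (2013). The Lasso problem and uniqueness. \emph{Electronic Journal of Statistics}, 7:1456--1490.

\bibitem[Tomo(2024)]{tomo24}
Tomo, Y. (2024). A note on estimation error bound and grouping effect of Transfer Elastic Net. arXiv:2412.01010.

\bibitem[Tomo and Nakaki(2024)]{tn24}
Tomo, Y. and Nakaki, R. (2024). Transfer Elastic Net for developing epigenetic clocks for the Japanese population. \emph{Mathematics}, 12:2716.

\bibitem[Xiao and Zhang(2013)]{xz13}
Xiao, L. and Zhang, T. (2013). A proximal-gradient homotopy method for the sparse least-squares problem. \emph{SIAM Journal on Optimization}, 23:1062--1091.

\bibitem[Zhang and Huang(2008)]{zhh08}
Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. \emph{Annals of Statistics}, 36:1567--1594.

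\bibitem[Zou and Hastie(2005)]{zh05}
Zou, H. and Hastie, T. (2005). Regularization and variable selection via the Elastic Net. \emph{Journal of the Royal Statistical Society, Series B}, 67:301--320.

\end{thebibliography}

\end{document}
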